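\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\newcommand{\TId}{\operatorname{TId}}
\newcommand{\fal}{\operatorname{fal}}
\newcommand{\mean}{\operatorname{mean}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A locally testable logical twin for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A logical twin describes a neural network by formulas of \L{}ukasiewicz logic, all of which must be completely true. We ask what can be concluded when the formulas are only nearly true on average. In the polynomial-size twin of Preto and Finger, an exponentially small error in one formula may turn the output from $0$ to $1$. We show that every ReLU network with rational weights, inputs in $[0,1]$ and outputs truncated to $[0,1]$ has another twin, computable in polynomial time and with at most three variables per formula, with the following property. If a valuation has average degree of falsity $\epsilon$, then its inputs and outputs are within $O(\epsilon)$ of an exact input--output pair in normalized $\ell_1$ distance. The constant is absolute and the bound holds for every $\epsilon$. Moreover, each input extends to exactly one model, and a polynomial-size network computes that model. The twin is thus a probabilistically checkable proof of proximity whose honest proof depends continuously on the input. The construction uses Boolean proofs of proximity as a black box and extends to every finite set of \L{}ukasiewicz formulas.
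\end{abstract}

\maketitle

\section{Introduction}

A \emph{logical twin}, in the terminology of Preto and Finger \cite{PF2026}, is a family of formulas whose evaluation reproduces the computation of a neural network. Their twins are written in \L{}ukasiewicz logic, where truth values range over $[0,1]$. The inputs are assigned to designated variables, a set $\Phi$ of formulas constrains some auxiliary variables, and the output is read from any valuation that gives the value $1$ to all of $\Phi$ \cite{PF2022}. Drawing on the compositional method of Zhang and B\"olcskei \cite{ZB2026}, they construct such a twin in polynomial time for every ReLU network with rational weights, inputs in $[0,1]$ and outputs truncated to $[0,1]$.

This use of $\Phi$ is two-valued: a valuation either satisfies it or tells us nothing. The logic itself offers more, since it says how false each formula is. Valuations met in practice also call for more. A numerical solver meets its constraints only within a tolerance, and numerical errors can be exploited to mislead verifiers of neural networks \cite{ZBCMJ2021}. An auditor who inspects a sample of the formulas learns only their average degree of truth. So we ask: \emph{can a twin be written so that a valuation which is nearly true on average is nearly correct?}

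Two kinds of error must be controlled together. Every formula may be slightly false, and a network can amplify such errors exponentially. In addition, a small fraction of the formulas may be entirely false, and one wrong neuron can decide the output.

We answer the question affirmatively. For a network $N$ as above, we construct in polynomial time a twin whose formulas all have one of the forms
\begin{equation}\label{eq:basic}
A,\qquad A\leftrightarrow A',\qquad A\leftrightarrow\lnot A',\qquad A\leftrightarrow(A'\oplus A''),
\end{equation}
where $A,A',A''$ are variables. Write $\av{\cdot}$ for the average absolute value of the coordinates of a vector. If a valuation has average degree of falsity $\epsilon$, inputs $\mathbf x$ and outputs $\mathbf y$, then some input $\mathbf x'$ satisfies
\[
\av{\mathbf x-\mathbf x'}+\av{\mathbf y-N(\mathbf x')}\le C\epsilon .
\]
The constant $C$ does not depend on the depth, the width or the weights of $N$, and the same twin serves every $\epsilon\ge0$. Each input extends to exactly one model, and this model is computed by a network of polynomial size (Theorem~\ref{thm:twin}). The passage from $\mathbf x$ to $\mathbf x'$ cannot be avoided when the inputs are read directly. It can be avoided when they are supplied through an encoding that depends only on their number and on a Lipschitz bound for $N$ (Theorem~\ref{thm:encoded}). Both results come from Theorem~\ref{thm:main}, which applies to the models of any finite set of formulas.

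The closest earlier results are the \emph{PCPs of proximity}, or \emph{assignment testers}, of Ben-Sasson et al.\ \cite{BGHSV2006} and Dinur and Reingold \cite{DR2006}. With the parameters obtained by Dinur \cite{Din2007}, they are the two-valued counterpart of our theorem, and we use them as a black box. Applied to binary approximations of the inputs, they give a separate proof for each fixed accuracy. They do not by themselves give an exact representation on real inputs, a bound valid at all scales, or a continuous proof. Baartse and Meer \cite{BM2015} and, recently, Stade \cite{Sta2026} proved PCP theorems over the reals. Soundness there counts the violated constraints, however small the violations are, whereas we compare the amount of violation with a metric distance. In this respect our statement resembles $L_1$-testing \cite{BRY2014}, where no proof is supplied, and Hoffman's error bound \cite{Hof1952}, whose constant may be exponential in the size of the system. To our knowledge, no polynomial-size description of networks by local constraints with an absolute constant in such a bound was known.

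The construction has two stages. First, we split the input into binary digits and a real remainder. A Boolean proof of proximity checks the digits. The remainder is checked by a circuit that may be very badly conditioned, but whose size does not depend on the number of digits. Taking enough digits therefore makes its errors harmless. Examining a piecewise linear problem inside a tiny cube is an idea of Meyer auf der Heide \cite{MadH1984}, also used by Fournier and Koiran \cite{FK2000}.

Second, we remove the discontinuities caused by the digits. We keep many copies of the first stage, on shifted grids, and excuse the copies whose digits are changing. A flow in an expander certifies, by local constraints, that at most about half of the copies are excused. Shifts are used to avoid the transition regions of bit extraction in \cite{LSYZ2021}. Switching off a proof while it is being rewritten is an idea from reconfiguration problems \cite{HO2024,KM2023}, where the proof moves along a path. Here it must vary over a cube of arbitrary dimension, so unboundedly many copies change at once.

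Section~\ref{sec:prelim} fixes the notation and states the results we borrow. Section~\ref{sec:partial} shows how the twin of \cite{PF2026} behaves under partial truth and what no twin can achieve. Section~\ref{sec:construction} contains the construction, Section~\ref{sec:networks} applies it to neural networks, and Section~\ref{sec:final} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks, programs and circuits}
Let $a^+=\max(0,a)$ and $\TId(a)=\min(1,a^+)$; on vectors, these act coordinatewise. A \emph{network} is an acyclic arrangement of ReLU neurons with affine outputs and with rational weights and biases. Its size is the length of its binary encoding. It is \emph{dyadic} if all denominators are powers of two. As in \cite{PF2026}, a \emph{ReLU--TId network} is a layered network with inputs in $[0,1]$ whose output neurons apply $\TId$.

We describe networks by expressions in affine maps, $\min$, $\max$, $|\cdot|$ and $\TId$, with repeated subexpressions shared. A Boolean circuit becomes a dyadic network when $\land$, $\lor$ and $\lnot$ are replaced by $\min$, $\max$ and $a\mapsto1-a$. This network agrees with the Boolean circuit on Boolean inputs, and its values lie in $[0,1]$ whenever its inputs do.

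Two normal forms will be convenient. A \emph{program} of length $s>n$ on inputs $x_1,\dots,x_n\ge0$ sets $y_0=1$, $y_i=x_i$ for $1\le i\le n$, and
\[
y_r=(y_a\pm y_b)^+\qquad(n<r\le s),
\]
where the sign and the indices $a,b<r$ depend on $r$. It computes the function $g=y_s\ge0$, and its \emph{zero set} is $\{\mathbf x\in[0,1]^n:g(\mathbf x)=0\}$. By induction, all $y_r$ and all $y_a\pm y_b$ are $2^s$-Lipschitz for the norm $\lVert\cdot\rVert_\infty$, and they are bounded by $2^s$ on $[0,1]^n$.

A \emph{circuit}, unless called Boolean, has inputs in $[0,1]$ and gates that compute $1$, $\min(1,a+a')$, $(a-a')^+$ or $a/2$ from earlier values $a,a'$. All its values lie in $[0,1]$, and it can be rewritten as a ReLU--TId network of polynomial size.

\begin{lemma}\label{lem:compile}
Given a network with an output $h$, one can compute in polynomial time a program for $Qh^+$, where $Q$ is a positive integer. If the network is dyadic, one can also compute a circuit for $\TId(h)$.
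\end{lemma}
\begin{proof}
Let $Q_0$ be the least common denominator of the weights and biases. Number the neurons and then the output in topological order, and multiply the $r$-th of these values by $Q_0^r$. All coefficients become integers of polynomial length. An integer combination of nonnegative values is a difference of two sums, and each sum is obtained by doubling and adding. This gives the program, say of length $s$.

In the dyadic case $Q=2^p$, and we may assume $s\ge p$. Halve the inputs and the constant $1$ exactly $s$ times, and run the program on the results. All values now lie in $[0,1]$, so the instructions are gates, and the outcome is $2^{p-s}h^+$. Applying $a\mapsto\min(1,a+a)$ a further $s-p$ times gives $\TId(h)$.
\end{proof}

\subsection{\L{}ukasiewicz logic and degrees of falsity}
A valuation $v$ assigns values in $[0,1]$ to the variables and extends to formulas by $v(\lnot\phi)=1-v(\phi)$ and $v(\phi\oplus\psi)=\min(1,v(\phi)+v(\psi))$; see \cite{CDM2000}. The derived connective $\leftrightarrow$ satisfies $v(\phi\leftrightarrow\psi)=1-|v(\phi)-v(\psi)|$. By McNaughton's theorem \cite{McN1951}, every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is the truth function of a formula.

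The \emph{falsity} of $\phi$ is $1-v(\phi)$. For a nonempty list $\Psi$ of formulas, with repetitions allowed, $\fal(\Psi,v)$ is the average falsity of its entries. A \emph{model} of $\Psi$ is a valuation of its variables with $\fal(\Psi,v)=0$. We call the formulas in \eqref{eq:basic} \emph{basic}.

Let $N:[0,1]^n\to[0,1]^\nu$. A list $\Psi$ with designated variables $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_\nu)$ is a \emph{twin} of $N$ if the pairs $(v(\mathbf X),v(\mathbf Y))$ given by its models form exactly the graph of $N$. In that case each $\tuple{Y_k,\Psi}$ represents the $k$-th output of $N$ modulo satisfiability, in the sense of \cite{PF2022,PF2026}.

Graphs of ReLU--TId networks and model sets of finite sets of formulas are zero sets of programs computable in polynomial time. To see this, apply Lemma~\ref{lem:compile} to $\sum_k|y_k-N(\mathbf x)_k|$ or to the sum of the falsities.

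It is easier to write constraints as functions than as formulas. A \emph{test} is a nonnegative continuous piecewise linear function with integer coefficients, applied to a tuple of variables. All our tests come from one finite family of functions, namely those that appear below, and this family does not depend on the instance. For a list $\Gamma$ of tests, $\mean(\Gamma,v)$ is the average of their values. The \emph{gate tests} of a circuit use one variable $A$ per gate and are, according to the gate,
\[
1-A,\qquad |A-\min(1,A'+A'')|,\qquad |A-(A'-A'')^+|,\qquad |2A-A'|.
\]
They all vanish exactly when the variables carry the values of the gates.

\begin{lemma}\label{lem:formulas}
There is an absolute constant $C_0$ such that every list $\Gamma$ of tests can be turned in polynomial time into a list $\Psi$ of basic formulas, with additional variables, for which
\[
\mean(\Gamma,v)\le C_0\fal(\Psi,v)\quad\text{for all }v.
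\]
Every valuation on which $\Gamma$ vanishes extends to exactly one model of $\Psi$, and a circuit of polynomial size computes the extension.
\end{lemma}
\begin{proof}
For each test $h$, McNaughton's theorem gives a formula in $\lnot$ and $\oplus$ of falsity $\min(1,h)$. Introduce a variable for each compound subformula occurrence, write the basic formula that defines it, and assert the variable at the root. The connectives are $1$-Lipschitz in each argument, so the falsities of these basic formulas add up to at least $\min(1,h)$. The family of tests is finite. Hence all tests are bounded by a constant $B\ge1$, and by repeating formulas we may assume that each test produces the same constant number $p$ of them. Take $C_0=Bp$. The last claim is immediate from the definitions of the new variables.
\end{proof}

The \emph{balanced union} of two or three lists is obtained by repeating each until all have the same length and then concatenating them. Its length is polynomial, and its mean is the average of their means.

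\subsection{Two tools from complexity theory}
Let $d_H$ be the relative Hamming distance. The distance to the empty set is taken to be $1$.

\begin{theorem}[Assignment testers {\cite[Section 9]{Din2007}}]\label{thm:pcpp}
There are a constant $\kappa\in(0,1]$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $D$ with inputs $\mathbf a$, it outputs a nonempty list of clauses of bounded width in $\mathbf a$ and further variables $\mathbf z$, together with a Boolean circuit $\Pi$, such that:
\begin{itemize}
\item If $D(\mathbf a)=1$, then $(\mathbf a,\Pi(\mathbf a))$ satisfies all the clauses;
\item Every assignment $(\mathbf a,\mathbf z)$ falsifies at least a fraction $\kappa\,d_H(\mathbf a,D^{-1}(1))$ of the clauses.
\end{itemize}
\end{theorem}

Writing constraints of bounded arity as clauses only changes $\kappa$. The polynomial-time computability of the proof $\Pi(\mathbf a)$ is implicit in Dinur's construction and explicit in the canonical proofs of proximity of \cite{DGG2019,Par2021}.

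The second tool is obtained by taking a fixed power of the graphs of Gabber and Galil.

\begin{theorem}[Expanders \cite{GG1981}]\label{thm:expander}
For every power $R$ of $4$, one can construct in time polynomial in $R$ a bipartite graph with $R$ vertices on each side and degrees bounded by an absolute constant, in which every set $J$ of at most $R/4$ left vertices has at least $2|J|$ neighbours.
\end{theorem}

\section{Logical twins under partial truth}\label{sec:partial}

\subsection{The layer-by-layer twin}
The construction of \cite{PF2026} divides each hidden neuron by its maximum over the unit cube of its inputs, and compensates for this in the next layer. Each normalized neuron $e$ is represented by a pair $\tuple{\phi_e,\Phi_e}$. A formula $\phi_e\leftrightarrow H_e$ copies its value to a variable $H_e$, which is linked to the next layer. This twin can amplify errors exponentially even when the function it represents is a projection.

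\begin{proposition}
For every $m\ge1$ there is a ReLU--TId network with $2m$ hidden layers of width two that computes $(x_1,x_2)\mapsto x_2$ and whose twin from \cite{PF2026} has the following valuation. The inputs are $(0,0)$, the output is $1$, one formula has falsity $2^{-m}$, and all other formulas are completely true.
\end{proposition}
\begin{proof}
Let the first $m$ layers compute $(a,b)\mapsto(a,(a+b)/2)$, let the next $m$ compute $(a,b)\mapsto(a,(2b-a)^+)$, and let the output be $\TId(b)$. The second half undoes the first, so the output is $x_2$.

Normalization leaves the first half unchanged. In layer $m+j$ it divides the second neuron by $2^j$, which turns it into $\TId(b-2^{-j}a)$. The output neuron becomes $\TId(2^mb)$.

On input $(0,0)$ all neurons have value $0$. Give $H_e$ the value $2^{-m}$ for the second neuron $e$ of layer $m$, and evaluate the later layers exactly from there. Only $\phi_e\leftrightarrow H_e$ fails. The value $2^{-m}$ is carried to the last hidden layer, and the output is $1$.
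\end{proof}

\subsection{Limits that apply to every twin}
The next result explains the shape of our theorem. With formulas of bounded size, the inputs can only be controlled on average, and three variables per formula are needed.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item Let $\Psi$ be a twin of $\max(x_1,\dots,x_n)$ with at most three variables per formula. Then some valuation $v$ has $\fal(\Psi,v)\le3/n$, one input equal to $1$ and output $0$.
\item The function $(x_1+x_2)/2$ has no finite twin with at most two variables per formula.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), some $X_i$ occurs in at most a fraction $3/n$ of the formulas. Take a model with all inputs $0$ and change the value of $X_i$ to $1$.

For (2), the models of such a twin would form a finite union of polyhedra, each defined by inequalities in at most two variables. Fourier--Motzkin elimination preserves this form. Hence some two-dimensional polyhedron inside the plane $2y=x_1+x_2$ would be defined by such inequalities. One of them would be an equation for that plane, which is impossible.
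\end{proof}

Uniqueness of models imposes a further restriction. If every input extends to exactly one model, the extension map has a compact graph and is therefore continuous. Since the cube is connected, every variable that is Boolean in all models must then be constant. So the twin we are looking for cannot simply contain a Boolean proof.

\section{A locally testable logical twin}\label{sec:construction}

Throughout this section we fix a program $g$ with zero set $S\subseteq[0,1]^n$ and positive integer weights $w_1,\dots,w_n$, given in unary, with sum $W$. We measure distances by
\[
d(\mathbf x,\mathbf x')=\sum_{i=1}^n\frac{w_i}{W}\,|x_i-x_i'|\le\lVert\mathbf x-\mathbf x'\rVert_\infty ,
\]
and put $d(\mathbf x,\emptyset)=1$. By first replacing each $x_i$ with $(1-(1-x_i)^+)^+$, we may assume that $g(\mathbf x)=g(\TId\mathbf x)$ for all $\mathbf x\ge0$. Let $s$ be the length of the resulting program, and let
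\[
L=2^s,\qquad H=L^n .
\]

\subsection{The program inside a small cube}
We start with an error bound whose constant is exponential. Its proof uses the familiar estimate of vertex denominators, as in \cite{Mun1987}.

\begin{lemma}\label{lem:crude}
For every $\mathbf x\in[0,1]^n$, we have $d(\mathbf x,S)\le Hg(\mathbf x)$.
\end{lemma}
\begin{proof}
Fixing the signs of all $y_a\pm y_b$ gives a polytope in the cube that contains $\mathbf x$ and on which $g$ is affine with integer coefficients. Its inequalities have integer coefficients and normals of $\ell_1$ norm at most $L$. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator at most $H$. So at each vertex $g$ is either $0$ or at least $1/H$.

Write $\mathbf x$ as a convex combination of vertices, and let $\lambda$ be the total weight of those where $g>0$. Then $\lambda\le Hg(\mathbf x)$. If $\lambda=1$, there is nothing to prove. Otherwise, the normalized combination of the remaining vertices lies in $S$ and is within $\lambda$ of $\mathbf x$.
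\end{proof}

Let $t\ge1$ and $\mathbf q\in\{0,\dots,2^t-1\}^n$. The \emph{digits} of $\mathbf q$ are the bits $b_{ik}$ with $2^{-t}q_i=\sum_{k=1}^t2^{-k}b_{ik}$. We call $\mathbf q$ a \emph{$t$-rounding} of $\mathbf x$ if $2^t\mathbf x-\mathbf q\in[0,2]^n$; the slack in this definition will allow shifted grids. We call $\mathbf q$ \emph{promising} if
\[
2^tg(2^{-t}\mathbf q)\le2L .
\]
Since $g$ is $L$-Lipschitz, every $t$-rounding of a point of $S$ is promising.

The next lemma magnifies $g$ by $2^t$ around a promising point, using a network whose size does not grow with $t$.

\begin{lemma}\label{lem:zoom}
One can compute from $g$ in polynomial time a number $\ell\ge1$ and a dyadic network $G$, \emph{both independent of $t$}, with the following property. For every $t$ there is a map $\mathbf q\mapsto\mathbf c(\mathbf q)\in\{0,1\}^\ell$, computable in time polynomial in $s$ and $t$, such that
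\[
G(\mathbf c(\mathbf q),\mathbf u/2)=2^tg\bigl(2^{-t}(\mathbf q+\mathbf u)\bigr)\le4L
\]
for all promising $\mathbf q$ and all $\mathbf u\in[0,2]^n$.
\end{lemma}
\begin{proof}
For each index $r$, let
\[
I_r=2^ty_r(2^{-t}\mathbf q),\qquad \delta_r=2^ty_r\bigl(2^{-t}(\mathbf q+\mathbf u)\bigr)-I_r .
\]
The $I_r$ are integers computable in polynomial time. Also, $\delta_0=0$ and $\delta_i=u_i$ for $1\le i\le n$. For an instruction $y_r=(y_a\pm y_b)^+$, put $P_r=I_a\pm I_b$. Then
\[
\delta_r=(P_r+\delta_a\pm\delta_b)^+-P_r^+,\qquad |\delta_a\pm\delta_b|\le2L .
\]
Let $c_r$ be $P_r$ clipped to $[-2L,2L]$. The formula for $\delta_r$ remains valid with $c_r$ in place of $P_r$: if $P_r\ge2L$ both versions give $\delta_a\pm\delta_b$, and if $P_r\le-2L$ both give $0$.

Let $\mathbf c(\mathbf q)$ list the $s+3$ bits of each integer $c_r+2L$. The network $G$ recovers the $c_r$ from these bits, runs the recursion for the $\delta_r$, and outputs $c_s^++\delta_s$. Its description does not involve $t$. If $\mathbf q$ is promising, then $I_s=P_s^+\le2L$, so $c_s^+=I_s$. The output is then $I_s+\delta_s$, which is the required value and is at most $4L$.
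\end{proof}

\subsection{A testable description with Boolean variables}
We define three lists of tests in the variables $X_1,\dots,X_n$ and some auxiliary ones. The value of $t$ is chosen afterwards. Put $r_k=\lceil t2^{-k}\rceil$ for $0\le k\le t$, so that $r_0=t$ and $r_1+\dots+r_t\le2t$.

The list $\Gamma_1$ ties the inputs to their digits. It has variables $B_{ik}$ for the digits and $U_{ik}$ for the halved remainders. It contains $w_ir_k$ copies of the test $h_{ik}$, for $1\le i\le n$ and $0\le k\le t$, where
\begin{align*}
h_{i0}&=|X_i-2U_{i0}|,\\
h_{ik}&=|4U_{i,k-1}-2U_{ik}-B_{ik}|+\min(B_{ik},1-B_{ik})\qquad(k\ge1).
\end{align*}
Its length is at most $3tW$.

The list $\Gamma_2$ checks the digits. Consider words made of $\ell w_ir_k$ copies of each bit $b_{ik}$, for $k\ge1$, followed by a string $\mathbf c\in\{0,1\}^\ell$. They have length at most $3tW\ell$. Let $D$ be a Boolean circuit that accepts a word if and only if its copies agree, the vector $\mathbf q$ with these digits is promising, and $\mathbf c=\mathbf c(\mathbf q)$. Apply Theorem~\ref{thm:pcpp} to $D$. In the resulting clauses, replace all copies of $b_{ik}$ by $B_{ik}$, and the bits of $\mathbf c$ by variables $V_1,\dots,V_\ell$. For each clause, $\Gamma_2$ contains the minimum of the falsities of its literals. Its length $m_2$ is polynomial in $s$, $W$ and $t$.

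The list $\Gamma_3$ checks the remainder. Use Lemma~\ref{lem:compile} to obtain a circuit for $\TId(G)$, with $m$ gates, and feed it the variables $V_1,\dots,V_\ell,U_{1t},\dots,U_{nt}$. The list $\Gamma_3$ consists of its gate tests, its output variable, and the tests $\min(V_j,1-V_j)$. Both $m$ and the length $m_3$ of $\Gamma_3$ are polynomial in $s$ and independent of $t$.

We now let $t$ be the least positive integer such that
\begin{equation}\label{eq:t}
2^t\ge4LH\max\bigl(m_2,\;2^{m+1}m_3\bigr).
\end{equation}
Since $m_2$ grows only polynomially with $t$, this $t$ is polynomial in $s$ and $W$ and can be found in polynomial time. Let $\Gamma$ be the balanced union of $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$. We write its valuations as $(\mathbf x,\mathbf z)$, where $\mathbf z$ gives the values of the auxiliary variables. All its tests are bounded by $5$.

\begin{lemma}\label{lem:boolean}
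Let $C_1=18/\kappa+6$.
\begin{enumerate}
\item Every valuation satisfies $d(\mathbf x,S)\le C_1\mean(\Gamma,(\mathbf x,\mathbf z))$.
\item One can compute in polynomial time a dyadic network $\omega$, mapping inputs in $[0,1]$ to outputs in $[0,1]$, such that $\Gamma$ vanishes at $(\mathbf x,\omega(\mathbf x,\mathbf b))$ whenever $\mathbf x\in S$ and $\mathbf b$ are the digits of a $t$-rounding of $\mathbf x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), we identify variables with their values. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the means of the three lists. Round the $B_{ik}$, the $V_j$ and the other variables of the clauses to nearest Boolean values. Call the rounded digits $b_{ik}$, let $\mathbf q$ be the vector they define, and let $\mathbf c$ be the rounding of the $V_j$. Put
\[
u_i=2U_{it},\qquad \mathbf x^\circ=2^{-t}(\mathbf q+\mathbf u),\qquad \mathbf x^*=\TId\mathbf x^\circ .
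\]
A telescoping sum gives
\[
x_i-x_i^\circ=(X_i-2U_{i0})+\sum_{k=1}^t2^{-k}\bigl[(4U_{i,k-1}-2U_{ik}-B_{ik})+(B_{ik}-b_{ik})\bigr].
\]
Thus $|x_i-x_i^*|\le|x_i-x_i^\circ|\le\sum_{k=0}^t2^{-k}h_{ik}$. The copies of $h_{ik}$ make up at least a fraction $2^{-k}w_i/(3W)$ of $\Gamma_1$, so
\begin{equation}\label{eq:digits}
d(\mathbf x,\mathbf x^*)\le3\epsilon_1 .
\end{equation}
To bound $d(\mathbf x^*,S)$, we distinguish two cases.

Suppose first that the rounded assignment falsifies some clause. The test of a falsified clause has value at least $1/2$. Hence $\epsilon_2\ge1/(2m_2)$, and the fraction of falsified clauses is at most $2\epsilon_2$. If $D$ accepts no word, Theorem~\ref{thm:pcpp} gives $d(\mathbf x^*,S)\le1\le2\epsilon_2/\kappa$. Otherwise it gives an accepted word, with a promising vector $\mathbf q'$, within relative Hamming distance $2\epsilon_2/\kappa$ of the rounded word. The copies of $b_{ik}$ occupy at least a fraction $2^{-k}w_i/(3W)$ of the word. Therefore
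\[
d(2^{-t}\mathbf q,2^{-t}\mathbf q')\le6\epsilon_2/\kappa .
\]
Moreover, $d(\mathbf x^*,2^{-t}\mathbf q)\le2\cdot2^{-t}$, and Lemma~\ref{lem:crude} gives $d(2^{-t}\mathbf q',S)\le2LH2^{-t}$. By \eqref{eq:t}, these two terms add up to at most $1/m_2\le2\epsilon_2$. In either situation,
\begin{equation}\label{eq:caseA}
d(\mathbf x^*,S)\le(6/\kappa+2)\,\epsilon_2 .
\end{equation}

Suppose now that the rounded assignment satisfies all the clauses. Then $D$ accepts the rounded word, so $\mathbf q$ is promising and $\mathbf c=\mathbf c(\mathbf q)$. Each test of $\Gamma_3$ has value at most $\eta=m_3\epsilon_3$. Compare the variables of the circuit with its exact evaluation on $(\mathbf c,\mathbf u/2)$. The inputs differ by at most $\eta$, and each gate at most doubles the largest difference so far and adds $\eta$. So the outputs differ by at most $(2^{m+1}-1)\eta$. The output variable is itself at most $\eta$, whence
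\[
\TId\bigl(G(\mathbf c,\mathbf u/2)\bigr)\le2^{m+1}\eta .
\]
By Lemma~\ref{lem:zoom}, $G(\mathbf c,\mathbf u/2)=2^tg(\mathbf x^*)$, and this number lies in $[0,4L]$. It is therefore at most $4L\cdot2^{m+1}\eta$. Lemma~\ref{lem:crude} and \eqref{eq:t} now give
\begin{equation}\label{eq:caseB}
d(\mathbf x^*,S)\le 2^{-t}\cdot4LH\cdot2^{m+1}m_3\,\epsilon_3\le\epsilon_3 .
\end{equation}
Together, \eqref{eq:digits}, \eqref{eq:caseA} and \eqref{eq:caseB} yield $d(\mathbf x,S)\le(6/\kappa+2)(\epsilon_1+\epsilon_2+\epsilon_3)$, which is (1).

For (2), the network $\omega$ sets $B_{ik}=b_{ik}$ and
\[
U_{ik}=\TId\Bigl(\tfrac12\Bigl(2^kx_i-\sum_{j=1}^k2^{k-j}b_{ij}\Bigr)\Bigr).
\]
It computes the $V_j$ and the remaining variables of the clauses by the Boolean circuits for $\mathbf c(\cdot)$ and $\Pi$. It then evaluates the circuit for $\TId(G)$.

Let $\mathbf q$ be a $t$-rounding of $\mathbf x\in S$, and let $\mathbf u=2^t\mathbf x-\mathbf q$. The inner difference above equals $\sum_{j>k}2^{k-j}b_{ij}+2^{k-t}u_i$, which lies in $[0,2]$. So no truncation occurs, $U_{it}=u_i/2$, and $\Gamma_1$ vanishes. Since $\mathbf q$ is promising, $\Gamma_2$ vanishes. Since $G(\mathbf c(\mathbf q),\mathbf u/2)=2^tg(\mathbf x)=0$, so does $\Gamma_3$.
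\end{proof}

\subsection{Continuous rounding}
Digits cannot be computed continuously. We therefore compute them on several shifted grids, with a signal $\mu_j$ that warns when the $j$-th grid is unreliable. The ingredients are the usual bit extraction \cite{BMM1998} and folding \cite{Tel2016}.

\begin{lemma}\label{lem:rounding}
Let $t\ge1$ and let $R$ be a power of two. In time polynomial in $n$, $t$ and $R$ one can construct dyadic networks
\[
\mu_j:[0,1]^n\to[0,1],\qquad \mathbf b^j:[0,1]^n\to[0,1]^{nt}\qquad(0\le j<R)
\]
such that, for every $\mathbf x$:
\begin{enumerate}
\item At most $n$ of the values $\mu_j(\mathbf x)$ are nonzero;
\item If $\mu_j(\mathbf x)<1$, then $\mathbf b^j(\mathbf x)$ consists of the digits of a $t$-rounding of $\mathbf x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau(y)$ be the distance from $y$ to the nearest integer. On $[-1,2^t]$ it is computed from $|y|$ by the folds $a\mapsto\min(a,2^k-a)$, for $k=t,t-1,\dots,0$. Indeed, each fold preserves $\tau$, and the result lies in $[0,1/2]$. Put $y_{ij}=2^tx_i-j/R$ and
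\[
\mu_j(\mathbf x)=\max_i\TId\bigl(2-4R\,\tau(y_{ij})\bigr).
\]
The $i$-th term is nonzero only if $\tau(y_{ij})<1/(2R)$. For each $i$, this holds for at most one $j$, which proves (1).

To define $\mathbf b^j$, start with $a_0=y_{ij}$ and, for $k=1,\dots,t$, let
\[
b^j_{ik}=\TId\bigl(4R(a_{k-1}-2^{t-k})\bigr),\qquad a_k=a_{k-1}-2^{t-k}b^j_{ik}.
\]
If $\mu_j(\mathbf x)<1$, then $\tau(y_{ij})>1/(4R)$ for every $i$. By induction on $k$, the number $a_{k-1}-y_{ij}$ is an integer, and $b^j_{ik}$ is $1$ or $0$ according to whether $a_{k-1}>2^{t-k}$ or not. Since $-1<y_{ij}<2^t$, these are the digits of $q_i=\max(0,\lfloor y_{ij}\rfloor)$. Finally, $0\le2^tx_i-q_i<2$.
\end{proof}

\subsection{Certifying that few grids are unreliable}
The twin will excuse the $j$-th grid when $\mu_j=1$, so it must prevent a valuation from excusing all of them. Adding up the $\mu_j$ along a tree would lose a factor $\log R$, because all the error could be placed on one level. We use a flow instead, and choose it continuously by means of the Lov\'asz extension \cite{Lov1983}.

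\begin{lemma}\label{lem:flow}
For every power $R$ of $4$, one can construct in time polynomial in $R$ a list $\Sigma$ of tests in variables $M_0,\dots,M_{R-1}$ and $\mathbf F$, and a dyadic network $\mathbf f$ mapping $[0,1]^R$ to values in $[0,1]$, such that:
\begin{enumerate}
\item Every valuation satisfies $\frac1R\sum_jv(M_j)\le\frac12+\mean(\Sigma,v)$;
\item If $\boldsymbol\mu\in[0,1]^R$ has at most $R/4$ nonzero entries, then $\Sigma$ vanishes at $(\boldsymbol\mu,\mathbf f(\boldsymbol\mu))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the graph of Theorem~\ref{thm:expander} and a variable $F_e$ for each edge $e$. The list $\Sigma$ has $2R$ tests, one for each left vertex $j$ and one for each right vertex $k$:
\[
\Bigl(2M_j-\sum_{e\ni j}F_e\Bigr)^+,\qquad \Bigl(\sum_{e\ni k}F_e-1\Bigr)^+ .
\]
Their sum is at least $2\sum_jM_j-R$, which proves (1).

Let $J$ be a set of at most $R/4$ left vertices. By Hall's theorem there is a set $\mathcal F(J)$ of edges that meets each vertex of $J$ twice, no other left vertex, and each right vertex at most once. A matching algorithm finds one in polynomial time. So we may assume that $\mathcal F$ is computed by a Boolean circuit of polynomial size, with arbitrary values on larger sets. Define
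\[
f_e(\boldsymbol\mu)=\int_0^1\mathbf 1\bigl[e\in\mathcal F(\{j:\mu_j>\theta\})\bigr]\,d\theta .
\]
Under the hypothesis of (2), these values add up to $2\mu_j$ at a left vertex $j$ and to at most $1$ at a right vertex. Hence $\Sigma$ vanishes.

It remains to compute $\mathbf f$ by a network. Use $\min$ and $\max$ to sort the entries as $\mu_{(1)}\ge\dots\ge\mu_{(R)}$, and put $\mu_{(R+1)}=0$. Let $\gamma_k=\mu_{(k)}-\mu_{(k+1)}$ and $J_k=\{j:\mu_j>\mu_{(k+1)}\}$. Since $\mathcal F(\emptyset)=\emptyset$, we have
\[
f_e(\boldsymbol\mu)=\sum_{k=1}^R\gamma_k\,\mathbf 1[e\in\mathcal F(J_k)],
\qquad
\gamma_k\,\mathbf 1[j\in J_k]=\min\bigl(\gamma_k,(\mu_j-\mu_{(k+1)})^+\bigr).
\]
For each $k$, run the Boolean circuit for $\mathcal F$ on these scaled bits, with $\gamma_k$ standing for true and with $\min$, $\max$ and $a\mapsto\gamma_k-a$ as gates. This produces the $k$-th summand, also when $\gamma_k=0$.
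\end{proof}

\subsection{Assembling the twin}
We can now prove the main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Given a program with zero set $S\subseteq[0,1]^n$ and positive integer weights in unary, it outputs a list $\Psi$ of basic formulas in $X_1,\dots,X_n$ and auxiliary variables, together with a circuit $\pi$, such that:
\begin{enumerate}
\item The models of $\Psi$ are exactly the valuations $(\mathbf x,\pi(\mathbf x))$ with $\mathbf x\in S$;
\item For every $\mathbf x\in[0,1]^n$,
\[
\frac1C\,d(\mathbf x,S)\le\min_{\mathbf z}\fal(\Psi,(\mathbf x,\mathbf z))\le d(\mathbf x,S),
\]
where $\mathbf z$ ranges over all values of the auxiliary variables.
\end{enumerate}
In particular, $S$ may be the set of models of any given finite set of \L{}ukasiewicz formulas.
\end{theorem}
\begin{proof}
Let $\Gamma$, $\omega$ and $t$ be as in Lemma~\ref{lem:boolean}. Let $R$ be the least power of $4$ with $R\ge4n$, and take the objects given by Lemmas~\ref{lem:rounding} and~\ref{lem:flow}. By Lemma~\ref{lem:compile}, there is a circuit that maps $\mathbf x'$ to
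\[
\boldsymbol\mu(\mathbf x'),\qquad \mathbf f(\boldsymbol\mu(\mathbf x')),\qquad \omega(\mathbf x',\mathbf b^j(\mathbf x'))\quad(0\le j<R).
\]
Give it fresh input variables $\mathbf X'$ and one variable per gate. Call its output variables $\mathbf M$, $\mathbf F$ and $\mathbf Z^j$, respectively. Let $\Gamma^*$ be the balanced union of the following three lists:
\begin{itemize}
\item The tests $\min\bigl(h(\mathbf X',\mathbf Z^j),\,5(1-M_j)\bigr)$, for all entries $h$ of $\Gamma$ and all $j$;
\item The list $\Sigma$ in the variables $\mathbf M$ and $\mathbf F$;
\item The gate tests of the circuit.
\end{itemize}

Let $\mathbf x'\in S$, and give each gate variable its exact value. The gate tests vanish. So does $\Sigma$, because at most $n\le R/4$ of the $M_j$ are nonzero. For each $j$, either $M_j=1$ or $\mathbf b^j(\mathbf x')$ consists of the digits of a $t$-rounding of $\mathbf x'$. In the second case $\Gamma$ vanishes at $(\mathbf X',\mathbf Z^j)$. So the first list vanishes too. Because of the gate tests, no other extension of $\mathbf x'$ makes $\Gamma^*$ vanish.

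Now take any valuation $v$, put $\mathbf x'=v(\mathbf X')$, and let $\alpha$ and $\beta$ be the means of the first two lists. Since $0\le h\le5$, we have $\min(h,5(1-M_j))\ge(1-M_j)h$. Applying Lemma~\ref{lem:boolean}(1) to each $j$, and then Lemma~\ref{lem:flow}(1), we obtain
\[
\alpha\ge\frac1R\sum_j\bigl(1-v(M_j)\bigr)\frac{d(\mathbf x',S)}{C_1}\ge\Bigl(\frac12-\beta\Bigr)\frac{d(\mathbf x',S)}{C_1}.
\]
As $d(\mathbf x',S)\le1$, it follows that
\[
d(\mathbf x',S)\le2C_1\alpha+2\beta\le6C_1\mean(\Gamma^*,v).
\]

Convert $\Gamma^*$ into a list $\Psi_0$ of basic formulas by Lemma~\ref{lem:formulas}. Let $\Psi_1$ consist of $w_i$ copies of $X_i\leftrightarrow X_i'$ for each $i$, and let $\Psi$ be the balanced union of $\Psi_0$ and $\Psi_1$. For a valuation $v$ with $v(\mathbf X)=\mathbf x$, we have $\fal(\Psi_1,v)=d(\mathbf x,\mathbf x')$. Therefore
\[
d(\mathbf x,S)\le d(\mathbf x,\mathbf x')+d(\mathbf x',S)\le12C_0C_1\fal(\Psi,v).
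\]
This is the lower bound in (2), with $C=12C_0C_1$. The upper bound is trivial if $S$ is empty. Otherwise, take for $\mathbf x'$ a point of $S$ nearest to $\mathbf x$, and extend it to the model of $\Psi_0$. The average falsity is then $d(\mathbf x,S)/2$.

For (1), let $\pi$ copy $\mathbf x$ to $\mathbf X'$, evaluate the circuit above, and compute the extension given by Lemma~\ref{lem:formulas}. We have seen that $(\mathbf x,\pi(\mathbf x))$ is a model when $\mathbf x\in S$. Conversely, a model has $d(\mathbf x,S)=0$, so $\mathbf x\in S$ because $S$ is closed and the weights are positive. It also has $\mathbf x'=\mathbf x$, and its remaining values are forced. Every step of the construction takes polynomial time.
\end{proof}

\section{Testing the twin of a network}\label{sec:networks}

\subsection{Inputs read directly}
The answer to our question is the case in which $S$ is the graph of a network.

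\begin{theorem}\label{thm:twin}
Given a ReLU--TId network $N:[0,1]^n\to[0,1]^\nu$ with rational weights and biases, one can compute in polynomial time a twin $\Psi$ of $N$, made of basic formulas, such that:
\begin{enumerate}
\item Every input extends to exactly one model of $\Psi$, and a ReLU--TId network of polynomial size computes this model;
\item For every valuation $v$ there is an $\mathbf x'\in[0,1]^n$ with
\[
\av{v(\mathbf X)-\mathbf x'}+\av{v(\mathbf Y)-N(\mathbf x')}\le2C\fal(\Psi,v).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the graph of $N$, with weight $\nu$ on each input and weight $n$ on each output. The left-hand side in (2) is then twice the distance $d$. The model for the input $\mathbf x$ consists of $(\mathbf x,N(\mathbf x))$ and $\pi(\mathbf x,N(\mathbf x))$.
\end{proof}

A valuation can consequently be audited by reading a few digits of a few truth values. One twin serves all accuracies.

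\begin{corollary}\label{cor:audit}
Let $\Psi$ and $S$ be as in Theorem~\ref{thm:main}, and let $0<\eta\le1$. There is a randomized procedure that reads $O(1/\eta)$ truth values, each to $O(1+\log(1/\eta))$ binary places, accepts every model, and rejects with probability at least $2/3$ every valuation with $d(v(\mathbf X),S)\ge\eta$.
\end{corollary}
\begin{proof}
Put $\theta=\eta/(2C)$. Sample $\lceil2/\theta\rceil$ formulas and read their variables to within $\theta/6$. This determines their falsities to within $\theta/2$. Reject if some estimate exceeds $\theta/2$. A model is never rejected. If $d(v(\mathbf X),S)\ge\eta$, the average falsity is at least $2\theta$, so at least a fraction $\theta$ of the formulas have falsity greater than $\theta$. The sample misses them all with probability at most $e^{-2}$.
\end{proof}

For $\eta=1$ and $S$ the set of satisfying assignments of a Boolean formula, the corollary yields the PCP theorem. So a tool of the strength of Theorem~\ref{thm:pcpp} cannot be avoided in the proof of Theorem~\ref{thm:main}.

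\subsection{Encoded inputs}
By Proposition~\ref{prop:limits}, local formulas that read the inputs directly cannot guarantee the output at the given input. As in the holographic proofs of Babai, Fortnow, Levin and Szegedy \cite{BFLS1991}, this becomes possible if the input is supplied in encoded form. Call an integer $K\ge1$ a \emph{Lipschitz bound} for $N$ if $\lVert N(\mathbf x)-N(\mathbf x')\rVert_\infty\le K\lVert\mathbf x-\mathbf x'\rVert_\infty$ on the cube. Multiplying the norms of the layers gives such a bound of polynomial length.

\begin{theorem}\label{thm:encoded}
There is an absolute constant $C'$ with the following property. Given $n$ and $K$, one can construct in time polynomial in $n$ and $\log K$ a network $E:[0,1]^n\to[0,1]^p$. Given also a ReLU--TId network $N$ with $n$ inputs and Lipschitz bound $K$, one can construct in polynomial time a twin $\Psi$ of $N$, made of basic formulas and with further designated variables $\mathbf T=(T_1,\dots,T_p)$, such that:
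\begin{enumerate}
\item Every input $\mathbf x$ extends to exactly one model, and in it $\mathbf T$ has the value $E(\mathbf x)$;
\item For every $\mathbf x\in[0,1]^n$ and every valuation with $v(\mathbf T)=E(\mathbf x)$,
\[
\av{v(\mathbf Y)-N(\mathbf x)}\le C'\fal(\Psi,v).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the least $t$ with $2^t\ge2nK$ and the least power of two $R\ge4n$, and apply Lemma~\ref{lem:rounding}. Fix a binary code for messages of $nt$ bits with a polynomial-time encoder, length $p_0$, and relative distance at least an absolute constant $\rho\in(0,1]$; see \cite{Jus1972}. We regard the encoder as a dyadic network.

The vector $E(\mathbf x)$ has $R$ blocks. The $j$-th block consists of $n$ copies of the encoding of $\mathbf b^j(\mathbf x)$ and $p_0$ copies of $\TId\bigl((2^t\mathbf x-\mathbf q^j)/2\bigr)$, where $q_i^j=\sum_k2^{t-k}b^j_{ik}(\mathbf x)$. Its two halves have equal length.

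Let $\mathbf x,\mathbf x'\in[0,1]^n$. For at least $R-2n\ge R/2$ indices $j$, we have $\mu_j(\mathbf x)=\mu_j(\mathbf x')=0$, so that both blocks come from $t$-roundings. If these roundings differ, the first halves differ by at least $\rho$ on average. If they agree, the second halves differ on average by at least
\[
\frac{2^t}{2n}\lVert\mathbf x-\mathbf x'\rVert_\infty\ge\lVert N(\mathbf x)-N(\mathbf x')\rVert_\infty .
\]
Since $N$ takes values in $[0,1]^\nu$, it follows that
\begin{equation}\label{eq:code}
\av{E(\mathbf x)-E(\mathbf x')}\ge\frac\rho4\lVert N(\mathbf x)-N(\mathbf x')\rVert_\infty .
\end{equation}

Apply Theorem~\ref{thm:main} to the graph of $\mathbf x\mapsto(E(\mathbf x),N(\mathbf x))$, giving one third of the total weight to each of $\mathbf X$, $\mathbf T$ and $\mathbf Y$, uniformly within each. This proves (1). For a valuation as in (2), there is an $\mathbf x'$ with
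\[
\av{E(\mathbf x)-E(\mathbf x')}+\av{v(\mathbf Y)-N(\mathbf x')}\le3C\fal(\Psi,v).
\]
By \eqref{eq:code} and the triangle inequality, (2) holds with $C'=12C/\rho$.
\end{proof}

\section{Final remarks and conclusions}\label{sec:final}

Degrees of truth can carry quantitative information about a neural network. After a polynomial-time rewriting, the least average falsity compatible with a claimed input--output pair equals, up to an absolute factor, the normalized $\ell_1$ distance of that pair from the graph of the network. This is achieved with the smallest possible number of variables per formula, and with exactly one model for each input.

The result is theoretical. The constant $C$ and the degree of the polynomial are inherited in part from Theorem~\ref{thm:pcpp}, and we have neither optimized them nor implemented the construction. It is natural to ask whether a locally testable twin can have nearly linear size.

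Theorem~\ref{thm:main} controls the designated variables, which may include any chosen neurons, suitably normalized. It does not say that the auxiliary variables of a nearly true valuation are close to those of a model. In the Boolean setting this stronger property is provided by the smooth and strong proofs of \cite{Par2021}. We leave open whether it can be obtained for \L{}ukasiewicz twins with unique models, when each variable is weighted by how often it occurs.

\end{document}
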